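\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts,enumitem,stmaryrd}

\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\llb}{\llbracket}
\newcommand{\rrb}{\rrbracket}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cind}{C_{\mathrm{ind}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Zero-Error Capacity of Multiple Access Channels with an Almost-Common Message}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The zero-error capacity region of a multiple access channel with a common message presupposes that both transmitters hold the same copy of that message. If the copies may differ, even by one, their nonstochastic information can drop to zero. We ask whether the asymptotic region survives, for finite two-transmitter channels whose region has nonempty interior. It survives on every such channel if and only if the graph of possible pairs of copies has Lipschitz maps into Hilbert space under which bounded balls contain subexponentially many vertices. Off-by-one errors and a sublinear number of substitutions therefore cost nothing, while a sublinear number of edits can cost rate. If the copies leave at most $\Delta_1\ge2$ and $\Delta_2\ge2$ candidates for each other, the region scaled by $1/\Delta_1+1/\Delta_2$ remains achievable, and no larger factor holds in general. For noiseless channels of the same class, the worst-case common rate under subexponential ambiguity equals the ordinary sum capacity with independent inputs.
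\end{abstract}

\section{Introduction}

Two transmitters on a \emph{multiple access channel} (MAC) can coordinate their inputs when they share a message. Slepian and Wolf \cite{SW} found the ordinary capacity region for one common and two private messages. Zafzouf, Nair and Evans \cite{ZNE} treated the same model under Shannon's zero-error criterion \cite{Sh}. Using the \emph{nonstochastic information} $I_*$ of \cite{Nair}, they showed that the region at block-length $n$ is the union of the boxes
\begin{align}
nR^0&\le I_*[U;Y_{1:n}],\nonumber\\
nR^j&\le I_*[X^j_{1:n};Y_{1:n}|U],\quad j=1,2,\label{eq:ZNE}
\end{align}
over inputs that are conditionally unrelated given $U$. The limiting region $\mcC_0$ governs bounded-error state estimation when both encoders receive the same measurement of a common plant \cite{ZN}.

Separate sensors seldom obtain the same measurement. Suppose that two readings range over a long interval of integers and may differ by one. Each determines the other up to three values. Yet they have no nonconstant common variable, so their nonstochastic information is zero and nothing is available to play the role of $U$ in \eqref{eq:ZNE}. This raises the question studied here: \emph{when is an almost-common message as good as a common one, and how much is lost when it is not?}

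The fragility of common information \cite{GK} is familiar for memoryless random sources. Dueck \cite{Dueck} used nearly identical sources to show that the scheme of Cover, El Gamal and Salehi \cite{CES} is not optimal. Later work developed this theme \cite{WKA} and exploits such sources through short inner codes and long outer codes \cite{SP,Pad}. Message pairs that form the edges of a bipartite graph were considered in \cite{AH,PCR}. These works allow a small probability of error or of excess distortion, so unfavourable pairs can be ignored. In our problem the graph is arbitrary and every edge must be decoded. To our knowledge, this question has not been studied.

We consider finite two-transmitter MACs for which $\mcC_0$ has nonempty interior, at large block-lengths. The main result characterises the graphs that lose nothing on any such MAC. The criterion is a form of embeddability in Hilbert space, and one small noiseless channel suffices to test it. We then find the best scaling factor that holds for all such MACs under given degree bounds. For noiseless channels we also find the exact worst-case common rate under subexponential degrees.

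Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} proves the characterisation and applies it to measurement errors and edit errors. Section~\ref{sec:loss} treats the worst-case loss, and Section~\ref{sec:conc} concludes.

\section{Zero-Error Communication with an Almost-Common Message}
\label{sec:model}

Logarithms are to base two. Probability is used only as a proof device.

\subsection{Uncertain Variables and Source Graphs}

An \emph{uncertain variable} (uv) $S$ is a map on a sample space, and $\llb S\rrb$ denotes its range \cite{Nair}. Several uv's are \emph{unrelated} if their joint range is the product of their ranges.

Let $S^1,S^2$ be finite-valued uv's. We regard $E=\llb S^1,S^2\rrb$ as the edge set of a bipartite graph on the disjoint union $V$ of $V_1=\llb S^1\rrb$ and $V_2=\llb S^2\rrb$. Then $I_*[S^1;S^2]$ is the logarithm of the number of connected components. A common message corresponds to a perfect matching. We write
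\[
N:=\log|E|,
\]
and $\Delta$ for the maximum degree. No vertex is isolated, so $|V|\le2^{N+1}$.

\begin{definition}[Source Family]
A \emph{source family} $\mcE$ is a sequence of such graphs with $N\to\infty$. It is \emph{almost common} if $\Delta=2^{o(N)}$.
\end{definition}

We suppress the index of the sequence. Limits are taken along it, and a \emph{late} member is one with sufficiently large index.

\subsection{System Model}

The MAC is $Y_t=f(X^1_t,X^2_t,W_t)$, with finite alphabets. The noise may follow any sequence in a fixed finite set, whatever the inputs. The MAC is \emph{noiseless} if that set is a singleton.

Let $\mcC_0$ be the closure of the set of rate triples of zero-error codes with a common message, as in \eqref{eq:ZNE}. Concatenating codes and discarding messages shows that $\mcC_0$ is convex and closed under decreasing any rate. It also shows that for $R$ in the interior of $\mcC_0$ and all large $n$, some code of length $n$ has at least $2^{nR^i}$ values of message $i$, for $i=0,1,2$.

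We call the MAC \emph{nondegenerate} if $\mcC_0$ has nonempty interior. Equivalently, each transmitter can send one bit in one channel use while the other holds a suitable fixed input. Indeed, the possible outputs for a pair of codewords form a product set, and disjoint product sets are disjoint in some coordinate.

Now give transmitter $j$ the copy $S^j$ and a private message $M^j\in[1:\mu^j]$, where $(S^1,S^2)$, $M^1$ and $M^2$ are unrelated. It sends
\[
X^j_{1:n}=\gamma^j(S^j,M^j),\qquad j=1,2.
\]
The code has \emph{zero error} if $Y_{1:n}$ always determines $(S^1,S^2,M^1,M^2)$. A triple $R$ with $R^0>0$ is \emph{achievable for} $\mcE$ if the late members of $\mcE$ have zero-error codes with
\[
\tfrac1n\,(N,\log\mu^1,\log\mu^2)\to(R^0,R^1,R^2).
\]
The closure of the set of these triples is $\mcC_0(\mcE)$. By a diagonal argument, all its points with $R^0>0$ are achievable.

Every source graph contains a matching with at least $|E|/(2\Delta)$ edges. Restricting a code to this matching gives
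\begin{equation}
\mcC_0(\mcE)\subseteq\mcC_0\quad\text{if $\mcE$ is almost common.}\label{eq:outer}
\end{equation}

Each of our constructions ends with a colouring step in the manner of Witsenhausen \cite{Wit}. For given encoders, call two values of $(S^j,M^j)$ \emph{confusable} if some output sequence is compatible with both.

\begin{lemma}\label{lem:tag}
Suppose that the MAC is nondegenerate and that, for $j=1,2$, each value of $(S^j,M^j)$ is confusable with fewer than $L$ others, where $L$ is an integer. Then $2\lceil\log L\rceil$ additional channel uses suffice for zero error.
\end{lemma}

\begin{IEEEproof}
Colour each confusability graph greedily with $L$ colours, and let the transmitters send their colours in turn. The values compatible with a given output are pairwise confusable, so the colour identifies the correct one.
\end{IEEEproof}

\section{Hilbert Embeddings and MAC Zero-Error Capacity}
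\label{sec:main}

\subsection{Preliminaries on Embeddings}

We introduce three properties of a source family. Hamming distance is denoted by $d_H$.

\begin{definition}[Gray Labelling]
A \emph{Gray labelling} of $\mcE$ consists of maps $c:V\to\{0,1\}^{\lceil N\rceil}$ such that
\[
\max_{(u,v)\in E}d_H(c(u),c(v))=o(N),\qquad \max_x|c^{-1}(x)|=2^{o(N)}.
\]
\end{definition}

A map $\phi$ from $V$ to a real Hilbert space is \emph{$1$-Lipschitz} if $\|\phi(u)-\phi(v)\|\le1$ for every edge $(u,v)$. Its \emph{balls} are the sets
\[
B_r(v):=\{v'\in V:\|\phi(v')-\phi(v)\|\le r\}.
\]

\begin{definition}[Unfolding]
The family $\mcE$ \emph{unfolds} if, for all $r,\eps>0$, every late member has a $1$-Lipschitz map with $|B_r(v)|\le2^{\eps N}$ for all $v\in V$.
\end{definition}

{\em Remark:} Bounded-degree graphs that embed coarsely into Hilbert space, with uniform control, unfold. The converse fails. A disjoint union of expanders with $2^{o(N)}$ vertices each unfolds, since its components can be collapsed to distant points.

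\begin{definition}[Large Generalised Expanders]
The family $\mcE$ \emph{contains large generalised expanders} if there are $K,\eps>0$ with the following property. Infinitely many members admit a random edge $(S,S')$ and a random pair of vertices $(Z,Z')$ such that
\begin{align}
\Pr[Z=z,Z'=z']&\le2^{-\eps N}\Pr[Z=z],\label{eq:spread}\\
\Ex\,(g(Z)-g(Z'))^2&\le K\,\Ex\,(g(S)-g(S'))^2\label{eq:poincare}
\end{align}
for all $z,z'\in V$ and all $g:V\to\mathbb{R}$.
\end{definition}

{\em Remark:} This adapts the obstruction to coarse embedding found by Tessera \cite{Tes} and Ostrovskii \cite{Ost}, with \eqref{eq:spread} in place of a lower bound on graph distance. Ordinary expanders qualify, with a uniform edge and two independent uniform vertices.

\subsection{When the Whole Region Survives}

The \emph{tuning channel} has inputs $X^1=(a,p)\in\{0,1\}\times\{1,2\}$ and $X^2=b\in\{0,1\}$, and output
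\begin{equation}
Y=\begin{cases}(b,p)&\text{if }a=b,\\(b,0)&\text{if }a\ne b.\end{cases}\label{eq:tuning}
\end{equation}
It is noiseless and nondegenerate. If $b$ is a common message, transmitter~1 can select any of three outputs, so $(1,\log3,0)\in\mcC_0$.

\begin{theorem}\label{thm:main}
For any source family $\mcE$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\mcC_0(\mcE)=\mcC_0$ for every nondegenerate MAC.
\item $(1,\log3,0)\in\mcC_0(\mcE)$ for the tuning channel \eqref{eq:tuning}.
\item $\mcE$ has a Gray labelling.
\item $\mcE$ unfolds.
\item $\mcE$ does not contain large generalised expanders.
\end{enumerate}
\end{theorem}

{\em Remarks:} These conditions can hold for connected graphs, where $I_*[S^1;S^2]=0$. They can also fail when every degree is three. Thus neither the size of the common variable nor the size of the ambiguity decides the matter.

Clearly (i) implies (ii). We prove (ii)$\Rightarrow$(iii)$\Rightarrow$(i), and then the equivalence of (iii), (iv) and (v).

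\subsubsection{Proof of Converse}

Assume (ii). Take codes with $N=n+o(n)$ and $\log\mu^1=n\log3-o(n)$, and fix the value of $M^2$. For $v\in V_2$, let $c(v)\in\{0,1\}^n$ be its codeword. For $u\in V_1$, let $c(u)_t$ be a most frequent value of the bit $a_t$ among the $\mu^1$ codewords of $u$.

Fix an edge $(u,v)$ and let $M^1$ be uniform. The first component of each $Y_t$ is then constant, so $H(Y_t)\le\log3$. If $c(u)_t\ne c(v)_t$, the second component is $0$ with probability at least $1/2$, and hence $H(Y_t)\le3/2$. Since the output determines $M^1$,
\[
\log\mu^1\le n\log3-(\log3-\tfrac32)\,d_H(c(u),c(v)).
\]
Thus $d_H(c(u),c(v))=o(n)$, uniformly over the edges.

Next fix $x\in\{0,1\}^n$. Only $3^n$ output sequences have first component $x$, so at most $3^n/\mu^1=2^{o(n)}$ edges $(u,v)$ have $c(v)=x$. This bounds the number of vertices of $V_2$ labelled $x$. A vertex of $V_1$ labelled $x$ lies on an edge whose other label is within distance $o(n)$ of $x$. There are $2^{o(n)}$ such labels, and hence $2^{o(n)}$ such vertices. Adding or deleting $o(n)$ coordinates gives (iii).

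\subsubsection{Proof of Achievability}

Assume (iii), and let $d=o(N)$ bound the distance between the labels on an edge. A Hamming ball of radius $d$ contains $2^{o(N)}$ labels. Therefore $\mcE$ is almost common and \eqref{eq:outer} applies. For the reverse inclusion we use a short inner code, as in \cite{Dueck,SP,Pad}.

\paragraph{Codebook Generation}
Fix a zero-error code of length $n_0$ with $2^s$ common messages, $s\ge1$. The rate triples of such codes are dense in $\mcC_0$. Pad each label $c(v)$ with zeros and split it into $T=\lceil N/s\rceil$ words $c_1(v),\dots,c_T(v)$ of $s$ bits. Let $M^j=(M^j_1,\dots,M^j_T)$ be a string of private messages of the inner code. In block $t$, transmitter $j$ sends its inner codeword for $(c_t(S^j),M^j_t)$.

\paragraph{Zero Error}
Extend the inner decoder arbitrarily to all outputs. It is correct in every block with $c_t(S^1)=c_t(S^2)$, hence in all but at most $d$ blocks. Two confusable values of $(S^j,M^j)$ therefore give strings $(c_t(S^j),M^j_t)_{t\le T}$ that differ in at most $2d$ positions.

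These strings have a fixed alphabet, so only $2^{o(N)}$ of them lie within distance $2d$ of a given one. Each arises from $2^{o(N)}$ values of $(S^j,M^j)$. Lemma~\ref{lem:tag} now gives a zero-error code of length $Tn_0+o(N)$. Its rates tend to those of the inner code, which proves (i).

\subsubsection{Equivalence of (iii) and (iv)}

Given a Gray labelling, take $d\ge1$ as above and put $\phi=c/\sqrt d$. This map is $1$-Lipschitz. The labels in $B_r(v)$ lie in a Hamming ball of radius $r^2d=o(N)$, so $|B_r(v)|=2^{o(N)}$.

Conversely, assume (iv) and fix $\eps\in(0,1)$. Choose an integer $m$ with $(m-2)(1+\eps)>m$. Let $\phi$ be the map provided for $\eps$ and a radius $r$ to be chosen. We round it by Gaussian signs, as in \cite{Char}.

Since the Gaussian kernel is positive semidefinite, there is a centred Gaussian vector $(G_v)_{v\in V}$ with
\[
\Ex\,G_uG_v=\exp\left(-\|\phi(u)-\phi(v)\|^2/r\right).
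\]
Let $\beta(v)$ be the indicator of $G_v>0$. The correlation is at least $e^{-1/r}$ on edges, and at most $e^{-r}$ between vertices whose images are more than $r$ apart. Call a set \emph{separated} if all its pairs are of the latter kind. For $r$ large enough in terms of $\eps$ and $m$ alone,
\begin{align}
\Pr[\beta(u)\ne\beta(v)]&\le2^{-4/\eps},\label{eq:near}\\
\Pr[\beta\text{ is constant on }A]&\le2^{-(m-2)}\label{eq:far}
\end{align}
for every edge $(u,v)$ and every separated $m$-set $A$. Here \eqref{eq:far} holds because the probability tends to $2^{-(m-1)}$ as the $m\times m$ covariance matrix tends to the identity.

Label the vertices by $N'=\lceil(1+\eps)N\rceil$ independent copies of $\beta$. For late members $N'\le2N$. By \eqref{eq:near}, the probability that the labels on some edge differ in more than $\eps N$ places is at most
\[
2^N\,2^{N'}\,2^{-4N}\to0.
\]
By \eqref{eq:far}, the expected number of separated $m$-sets with a single label is at most
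\[
2^{m(N+1)-(m-2)(1+\eps)N}\to0.
\]
Fix a labelling for which neither event occurs.

A maximal separated subset of a label class has fewer than $m$ elements, and the balls of radius $r$ around them cover the class. So each class has at most $m2^{\eps N}$ vertices. After truncating the labels to $\lceil N\rceil$ bits, each class has at most $m2^{2\eps N+1}\le2^{3\eps N}$ vertices in late members. Letting $\eps\to0$ sufficiently slowly gives (iii).

\subsubsection{Equivalence of (iv) and (v)}

This step follows the duality argument of \cite{Tes,Ost}. Suppose that \eqref{eq:spread} and \eqref{eq:poincare} hold, and let $\phi$ be $1$-Lipschitz. Summing \eqref{eq:poincare} over the coordinates of $\phi$ gives $\Ex\|\phi(Z)-\phi(Z')\|^2\le K$. With $r=\sqrt{2K}$, Markov's inequality gives $\Pr[Z'\in B_r(Z)]\ge1/2$. By \eqref{eq:spread}, some ball of radius $r$ has at least $2^{\eps N-1}$ vertices. So $\mcE$ does not unfold.

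Conversely, suppose that for some $r,\eps$ infinitely many members have no map as in (iv), and consider one of them. Let $\mathcal P$ be the polytope of laws on $V\times V$ that satisfy \eqref{eq:spread}. Let $\mathcal D$ be the set of matrices $D(u,v)=\|\phi(u)-\phi(v)\|^2$ over all maps $\phi$. Orthogonal direct sums show that $\mathcal D$ is a convex cone.

Every $1$-Lipschitz map has a ball $B_r(z)$ with more than $2^{\eps N}$ vertices. Taking $Z=z$ and $Z'$ uniform on this ball shows that
\[
\min_{P\in\mathcal P}\langle P,D\rangle\le r^2\quad\text{if }D\in\mathcal D,\ \max_{e\in E}D(e)\le1.
\]
As $\mathcal P$ is compact, the minimax theorem gives one $P\in\mathcal P$ that works for all these $D$. By scaling,
\[
\langle P,D\rangle\le r^2\max_{e\in E}D(e)\quad\text{for all }D\in\mathcal D.
\]
A second application of the minimax theorem gives a law $Q$ on $E$ with $\langle P,D\rangle\le r^2\langle Q,D\rangle$ for all $D\in\mathcal D$. This includes \eqref{eq:poincare} with $K=r^2$, and Theorem~\ref{thm:main} is proved.

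\subsection{Measurement Errors}

Let $S^1,S^2$ be residues modulo $2^\ell$ that differ by at most one. The graph is connected. The cyclic reflected Gray code, padded with zeros, is a Gray labelling, so the whole of $\mcC_0$ survives. Codes that combine unit-distance labels with error protection go back to \cite{Kautz}.

For scalar plants, this removes the need for a shared measurement in the sufficient condition of \cite{ZN}.

\begin{corollary}
Consider plants $z^i_{t+1}=a_iz^i_t+v^i_t$, $i=0,1,2$, with $|a_i|>1$. Transmitter $j$ measures $z^0_t$ and $z^j_t$, with its own errors. Suppose that the initial states, disturbances and measurement errors have known bounds. If $(\log|a_i|)_{i=0}^2$ lies in the interior of $\mcC_0$, then the receiver can estimate all three states with uniformly bounded error.
\end{corollary}

\begin{IEEEproof}
Choose units in which the measurement errors are at most $1/4$. Readings rounded to integers are then within $3/4$ of the state, and the two rounded readings of $z^0$ differ by at most one. Theorem~\ref{thm:main} gives codes for the off-by-one source modulo $\mu^0$ with $\mu^i/|a_i|^n\to\infty$, $i=0,1,2$.

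Every $n$ steps, the transmitters round their readings of plant $i$ and send the residues modulo $\mu^i$ during the next $n$ steps. Given the previous rounded readings, or the initial bounds, the new ones lie in known intervals of length $O(|a_i|^n)$. For a fixed large $n$, the residues therefore determine them. By induction the receiver learns every rounded reading with delay $n$, which bounds the error.
\end{IEEEproof}

\subsection{Substitutions and Edits}

Let $S^1,S^2\in\{0,1\}^\ell$. If the graph joins all pairs that differ by at most $d=o(\ell)$ substitutions, the identity map, padded with zeros, is a Gray labelling.

Now let $E_{\ell,d}$ join the strings that differ by at most $d$ \emph{edits}, that is, substitutions, insertions or deletions. For $d=o(\ell)$ there are $2^{o(\ell)}$ ways to describe these edits. The family is then still almost common, with $N=\ell+o(\ell)$. Nevertheless it can behave differently.

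\begin{proposition}\label{prop:edit}
A family of graphs $E_{\ell,d}$ with $1\le d=o(\ell/\log\ell)$ unfolds. There is a family with $d=o(\ell)$ that does not unfold, and so loses rate on the tuning channel.
\end{proposition}

The first part uses substring profiles \cite{Ukk}. The second builds on the Fourier-analytic comparison of shifts and noise in \cite{KN,KR}.

\begin{IEEEproof}
For the first part, choose $b$ with $b/\log\ell\to\infty$ and $bd=o(\ell)$. Let $\phi(x)$ be the indicator vector of the set of length-$b$ substrings of $x$, divided by $\sqrt{2bd}$. One edit changes at most $2b$ elements of this set, so $\phi$ is $1$-Lipschitz.

If $y\in B_r(x)$, at most $2r^2bd$ distinct length-$b$ substrings of $y$ are absent from $x$. Mark the start of the first occurrence of each. There are $b$ offsets at which $y$ can be cut into blocks of length $b$ and two shorter ends. For one of them, at most $2r^2d$ blocks start at a mark. Every other full block is specified by a pointer into $x$ or to an earlier position of $y$. Given $x$, the string $y$ is thus described by
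\[
2r^2bd+2b+O((\ell/b)\log\ell)=o(\ell)
\]
bits, so the family unfolds.

For the second part, take an integer $J\ge8$ and set
\[
b_1=J,\quad b_{i+1}=4^{b_i}b_i,\quad\ell=b_{J+1},\quad d=\ell/J.
\]
Restrict any $1$-Lipschitz map $\phi$ to $V_1=\{0,1\}^\ell$. Since $(y,y)$ is always an edge, strings at edit distance at most $d$ have images at distance at most $2$. Write $\hat\phi(A)$, $A\subseteq[1:\ell]$, for the Fourier--Walsh coefficients of $\phi$.

Let $x$ be uniform, and obtain $x'$ by resampling each bit with probability $1/J$. The number $F$ of changed bits is binomial with mean $d/2$, so $\Ex F^2\le d^2$. Also $\|\phi(x)-\phi(x')\|\le2(1+F/d)$. Hence
\begin{align}
16&\ge\Ex\|\phi(x)-\phi(x')\|^2\nonumber\\
&=2\sum_A\bigl(1-(1-1/J)^{|A|}\bigr)\|\hat\phi(A)\|^2\nonumber\\
&\ge\sum_A\min(1,|A|/J)\,\|\hat\phi(A)\|^2.\label{eq:noise}
\end{align}

At level $i\in[1:J]$, cut the positions into consecutive \emph{windows} of length $b_{i+1}$, and each window into \emph{blocks} of length $b_i$. Call $A$ \emph{bad} at this level if it meets two blocks of one window. It then meets fewer windows than blocks. The windows of one level are the blocks of the next, so $A$ is bad at no more than $\min(J,|A|)$ levels. By \eqref{eq:noise}, some level satisfies
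\[
\sum_{A\text{ bad}}\|\hat\phi(A)\|^2\le16.
\]
Fix this level, and put $b=b_i$ and $k=2^b$. Regard each window as a cycle of $k^2$ blocks.

We define two random permutations of the positions, each acting independently on different windows.
\begin{itemize}
\item The shuffle $\sigma$ cuts the cycle, at a uniform offset, into arcs of $k$ blocks. It permutes the blocks of each arc uniformly. The cyclic displacement of a block has a law $\lambda$ on $(-k,k)$ that is the same for all blocks.
\item The rotation $\tau$ turns the whole cycle by a number of blocks drawn from $\lambda$.
\end{itemize}
The string $\tau x$ is within $2\ell/k\le d$ edits of $x$. If $A$ is not bad, then $\sigma A$ and $\tau A$ have the same law. Moreover, $\sigma$ permutes the bad sets among themselves. Parseval's identity gives
\begin{align*}
\Ex\|\phi(x)-\phi(\sigma x)\|^2&=\sum_A\Ex\|\hat\phi(A)-\hat\phi(\sigma A)\|^2\\
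&\le\Ex\|\phi(x)-\phi(\tau x)\|^2+4\cdot16\le68.
\end{align*}
Thus $\sigma x\in B_{12}(x)$ with probability at least $1/2$, and
\[
H(\sigma x\,|\,x)\le1+\ell/2+\max_y\log|B_{12}(y)|.
\]

Given the offsets, $\sigma x$ is uniform and depends on $x$ only through the multiset of blocks in each arc. There are $\ell/(kb)$ arcs, with at most $4^k$ possible multisets each. So $H(\sigma x\,|\,x)\ge\ell-2\ell/b\ge3\ell/4$. Some ball of radius $12$ therefore has at least $2^{\ell/4-1}$ vertices. Since $N\le2\ell$, the family obtained as $J\to\infty$ does not unfold.
\end{IEEEproof}

\section{Worst-Case Loss of Capacity}
\label{sec:loss}

We now ask what can be guaranteed from the degrees alone. The code may still depend on the graph.

\subsection{Bounded Ambiguity}

\begin{theorem}\label{thm:degree}
Fix integers $\Delta_1,\Delta_2\ge2$ and let
\[
\eta:=\frac1{\Delta_1}+\frac1{\Delta_2}.
\]
If the vertices of $V_j$ have degree at most $\Delta_j$ throughout $\mcE$, then for every nondegenerate MAC
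\[
\eta\,\mcC_0\subseteq\mcC_0(\mcE)\subseteq\mcC_0.
\]
There is one such family for which, given any $\eta'>\eta$, the inclusion $\eta'\mcC_0\subseteq\mcC_0(\mcE)$ fails on some noiseless nondegenerate MAC.
\end{theorem}

{\em Remark:} Two candidates on each side never cost anything. Three on each side can cost a fraction of the common rate arbitrarily close to one third.

\subsubsection{Proof of Converse}

Let $m$ be a multiple of $\Delta_1\Delta_2$ and take $|V_j|=m/\Delta_j$, so that $|V|=\eta m\le m$. Give each vertex of $V_j$ exactly $\Delta_j$ half-edges, and join the two sides by a uniform bijection. Put $D=\max(\Delta_1,\Delta_2)$.

For $\eps\in(0,1]$ and $s\le m/D$, the probability that some $s$ vertices span at least $(1+\eps)s$ edges is at most
\[
\left(\frac{em}{s}\right)^{s}2^{Ds}\left(\frac{Ds}{m}\right)^{(1+\eps)s}\le\left(C\,(s/m)^\eps\right)^s,
\]
where $C=e2^DD^2$. Choose $\delta=\delta(\eps)\le1/D$ with $C\delta^\eps\le1/2$. By dominated convergence, the sum of these bounds over $1\le s\le\delta m$ tends to zero as $m\to\infty$.

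The expected number of pairs of parallel edges is $O(1)$. Merging them and diagonalising over $\eps$, we obtain a family with $|E|=(1-o(1))m$ and the following property. For each $\eps$, every set of $s\le\delta m$ vertices in a late member spans at most $(1+\eps)s$ edges.

Consider the MAC with inputs in $[1:q]$, $q\ge2$, whose output is $X^1$ if $X^1=X^2$ and $0$ otherwise. It is nondegenerate, and $(\log q,0,0)\in\mcC_0$. Given a zero-error code, fix the private messages and let the edge be uniform.

At time $t$, partition $V$ according to the letter sent. At most $1/\delta$ classes have more than $\delta m$ vertices. At most $(1+\eps)\eta m$ edges lie inside the remaining classes. Describe $Y_t$ by first stating whether it is $0$, a particular large class, or one of the small classes. This gives
\[
H(Y_t)\le\log(2+1/\delta)+\bigl((1+\eps)\eta+o(1)\bigr)\log q.
\]
Since $N\le\sum_tH(Y_t)$, every achievable triple satisfies
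\[
R^0\le\log(2+1/\delta)+(1+\eps)\eta\log q.
\]
This is less than $\eta'\log q$ if we take $\eps$ small and then $q$ large.

\subsubsection{Proof of Achievability}

We cover the graph by subgraphs with small components and label the components. The same device is used to construct universal graphs in \cite{Alon}, following \cite{AC}.

\paragraph{Covering the Edges}
Form a bipartite multigraph between $E$ and $V$. Join $e=(u,v)$ to $u\in V_1$ by $\Delta_2$ links, and to $v\in V_2$ by $\Delta_1$ links. Since $\Delta_1+\Delta_2\le\Delta_1\Delta_2$, all degrees are at most $\Delta_1\Delta_2$. By K\H{o}nig's theorem, the links have a proper colouring with $\Delta_1\Delta_2$ colours.

Each colour selects a subgraph of $E$ whose edges are assigned injectively to endpoints. Every component of this subgraph therefore contains at most one cycle. Each edge belongs to exactly $\Delta_1+\Delta_2$ of these subgraphs.

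Root every component and fix an integer $L\ge2$. As the graph is bipartite, each edge joins consecutive distance levels. For each residue modulo $L$, form a new subgraph by deleting the edges whose farther endpoint has that level modulo $L$. Each resulting component consists of at most two pieces of a breadth-first tree, each of depth less than $L$. Its size is $O(1)$, where constants now depend only on $\Delta_1,\Delta_2,L$.

We obtain $T=\Delta_1\Delta_2L$ spanning subgraphs $F_1,\dots,F_T$. The \emph{pattern} $P(e):=\{t:e\in F_t\}$ of every edge has exactly $K=(\Delta_1+\Delta_2)(L-1)$ elements, and $K/T=\eta(1-1/L)$.

\paragraph{Codebook Generation}
Put $s_0=\lceil(N+1)/K\rceil$. Give each component of each $F_t$ an independent uniform label of $s_0$ bits, and let $c_t(v)$ be the label of the component containing $v$. The \emph{signature} of $e=(u,v)$ consists of $P(e)$ and the labels $c_t(u)=c_t(v)$ for $t\in P(e)$.

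Call two edges \emph{close} if they belong to one component of some $F_t$. Each edge is close to $O(1)$ others. Any $k$ pairwise non-close edges with the same pattern share their signature with probability $2^{-Ks_0(k-1)}$. For $k=\lceil N\rceil+2$, the expected number of such $k$-sets sharing a signature is at most
\[
2^{kN-(N+1)(k-1)}=2^{N+1-k}<1.
\]
We can thus fix the labels so that each signature belongs to $O(N)$ edges.

Let $R$ lie in the interior of $\mcC_0$. Put $n_0=\lceil s_0/R^0\rceil$ and $s_j=\lfloor n_0R^j\rfloor$, $j=1,2$. For late members there is a zero-error inner code of length $n_0$ with message sets of sizes $2^{s_0},2^{s_1},2^{s_2}$. Let $M^j$ have $Ks_j$ bits. Encode it by a Reed--Solomon code over $\mathbb F_{2^{s_j}}$ into $T$ symbols $M^j_t$, any $K$ of which determine it. In block $t$, transmitter $j$ sends its inner codeword for $(c_t(S^j),M^j_t)$.

We also add a header. Colour $V_2$ with $O(1)$ colours so that vertices with a common neighbour differ. Transmitter~2 sends the colour of $S^2$. Transmitter~1 sends, for each neighbour $v$ of $S^1$, the colour of $v$ and the pattern of $(S^1,v)$. This takes $O(1)$ channel uses.

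\paragraph{Zero Error}
The header reveals the pattern of the actual edge. The receiver decodes the $K$ blocks in this pattern, and so learns the signature and both private messages. Each value of $(S^j,M^j)$ is therefore confusable with $O(N)$ others. Lemma~\ref{lem:tag} gives a zero-error code of length $Tn_0+O(\log N)$, whose rates tend to $(K/T)R$. Letting $L\to\infty$ and recalling \eqref{eq:outer} proves Theorem~\ref{thm:degree}.

\subsection{Subexponential Ambiguity on Noiseless Channels}

The factor $\eta$ tends to zero as both degrees grow, but the channel in the converse above changes with them. On a fixed noiseless channel a positive rate always remains. Let
\[
\Cind:=\max_{p_1,p_2}H\bigl(f(X^1,X^2)\bigr),
\]
where $X^1\sim p_1$ and $X^2\sim p_2$ are independent. This is the ordinary sum capacity without a common message.

\begin{theorem}\label{thm:noiseless}
On a noiseless nondegenerate MAC, $(\Cind,0,0)\in\mcC_0(\mcE)$ for every almost-common family $\mcE$. There is one almost-common family for which, on every such MAC, all $R\in\mcC_0(\mcE)$ satisfy $R^0+R^1+R^2\le\Cind$.
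\end{theorem}

{\em Remarks:} On the binary adder channel, the largest zero-error rate of an almost-common message thus lies between $3/2$ and $\log3$, and both values occur. Under average error, coding for graph-correlated messages goes back to \cite{AH}. The point here is that all edges can be made typical at once. A related passage from short lists to zero error, with the help of a cooperation facilitator, appears in \cite{NLE}.

\subsubsection{Proof of Converse}

For every $\Delta\ge3$ there are arbitrarily large $\Delta$-regular bipartite graphs whose biadjacency matrix has second singular value at most $2\sqrt{\Delta-1}$ \cite{MSS}. Choose one with $N\ge\Delta$ for each $\Delta$. The resulting family is almost common.

Let the edge and the private messages be independent and uniform. Apply the singular value bound to the $[0,1]$-valued functions $\Pr[X^j_t=x^j\,|\,S^j]$, $j=1,2$. It shows that each joint probability of $(X^1_t,X^2_t)$ is within $2/\sqrt\Delta$ of the product of its marginals. By uniform continuity of entropy, $H(Y_t)\le\Cind+o(1)$ for all $t$. Hence
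\[
N+\log\mu^1+\log\mu^2=H(Y_{1:n})\le n(\Cind+o(1)).
\]

\subsubsection{Proof of Achievability}

Let $p_1,p_2$ attain $\Cind$, and let $p$ be the output law. Fix $\eps\in(0,\Cind)$ and put $n=\lceil(N+3)/(\Cind-\eps)\rceil$.

\paragraph{Codebook Generation}
Call a pair of input words \emph{good} if its output $y$ satisfies $p^n(y)\le2^{-(N+3)}$. By Hoeffding's inequality, a pair drawn from $p_1^n\times p_2^n$ fails to be good with probability at most $2^{-\kappa n}$, for some constant $\kappa>0$. Call a word of transmitter~1 \emph{safe} if the conditional failure probability given that word is at most $2^{1-\kappa n}$. By Markov's inequality, the safe words have probability at least $1/2$.

Draw the codewords of $V_1$ independently from $p_1^n$, conditioned on being safe. Then draw the codeword of each $v\in V_2$ independently from $p_2^n$, conditioned on forming a good pair with every neighbour of $v$. In late members this condition has probability at least $1-\Delta2^{1-\kappa n}\ge1/2$.

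\paragraph{Zero Error}
For $k$ vertex-disjoint edges, the joint law of their $2k$ codewords is at most $4^k$ times the unconditioned product law. All $k$ pairs are good, so their outputs coincide with probability at most $4^k2^{-(N+3)(k-1)}$. For $k=\lceil N\rceil+4$, the expected number of such matchings with a single output is at most
\[
2^{k(N+2)-(N+3)(k-1)}=2^{N+3-k}<1.
\]
Fix a code with none. The edges producing a given output then contain no matching of size $k$, so there are fewer than $2k\Delta$ of them. Each vertex is confusable with fewer than $2k\Delta^2=2^{o(N)}$ others. Lemma~\ref{lem:tag} shows that $(\Cind-\eps,0,0)$ is achievable, and letting $\eps\to0$ proves Theorem~\ref{thm:noiseless}.

\section{Conclusion}
\label{sec:conc}

Zero-error cooperation does not require the transmitters to have a common variable. Two related copies can replace a common message on all nondegenerate MACs exactly when their graph unfolds in Hilbert space. Under degree bounds $\Delta_1,\Delta_2\ge2$, the best universal guarantee is the fraction $1/\Delta_1+1/\Delta_2$ of the region. On a noiseless nondegenerate channel, the worst almost-common message has rate exactly $\Cind$.

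These results are asymptotic in the block-length, and they do not determine $\mcC_0(\mcE)$ for a general family that fails to unfold. Proposition~\ref{prop:edit} also leaves open the number of edits at which the loss begins.

\end{document}
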